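\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\dom}{dom}

\begin{document}
\title{Linear Programs for\\ Non-Zero-Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Ebert and Ellerbrock reduce nucleolus computation to optimization under one constraint $a(S)\neq0$. We ask what such a constraint does to the size of a linear program.

For matroids, and more generally for gross substitutes, it increases the extension complexity by at most a polynomial factor. As a consequence, the linear programs of the MPS scheme have polynomial-size formulations for all arboricity and network strength games. We also give a complete linear description of the convex hull of the non-zero bases of a matroid. A congruency constraint, in contrast, can cost a factor $2^{\Omega(\sqrt n)}$ on a matroid with $n$ elements.

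For cuts and bipartite perfect matchings, a non-zero constraint with labels in $\{0,\pm1\}$ keeps the problem in P but makes linear programs exponentially large, even approximate ones. On worst-case graphs with $n$ vertices, a relaxation that is within a factor $\rho$ for all $0/1$ costs needs size $2^{\Omega(n/\rho^6)}$ for cuts and $2^{\Omega(n/\rho^7)}$ for matchings.
\end{abstract}

\section{Introduction}

In a \emph{cooperative game} $(P,v)$, each coalition $S\subseteq P$ has a value $v(S)$, and its \emph{excess} under an allocation $y\in\R^P$ is $y(S)-v(S)$. Among the allocations with $y(P)=v(P)$, the \emph{nucleolus} makes the sorted list of excesses lexicographically largest. The MPS scheme \cite{MPS} finds it by a sequence of linear programs. Each one maximizes $\xi$, subject to some equations on $y$, over an \emph{excess polyhedron}
\[
K(v,L)\ =\ \{(y,\xi)\ :\ y(S)-v(S)\ge\xi\ \text{ for all } S\notin L\}\enspace.
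\]
Here $L$ is a linear subspace, and sets stand for their incidence vectors. We write $K(v)$ when no coalition is omitted. In a cost game $(P,c)$, the excess is $c(S)-y(S)$.

Ebert and Ellerbrock \cite{EE} showed that separating over $K(v,L)$ amounts to minimizing the excess under a \emph{non-zero constraint} $a(S)\ne0$ with integer labels $a$. Their applications rest on three kinds of non-zero problems: for matroids, for matchings, and for submodular functions. The nucleolus is then obtained by the ellipsoid method.

Without the non-zero constraint, basic problems of all three kinds have small linear programs. We ask whether they still do with it. Size is measured by the \emph{extension complexity} $\xc(Q)$, the least number of inequalities in a linear system whose solution set projects onto the polyhedron $Q$.

\subsection{Our Results}

For matroids the answer is yes, however many different labels there are.

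\begin{theorem}\label{thm:matroid}
Let $Q\subseteq\R^n$ be the convex hull of the bases, the independent sets, or the spanning sets of a matroid. For every affine subspace $L$, the convex hull of the vertices of $Q$ outside $L$ has extension complexity at most $n^{O(1)}\cdot(\xc(Q)+1)$.
\end{theorem}

The proof extends to gross substitutes valuations (Theorem~\ref{thm:exchange}). For bases, we also find a complete description in the original variables (Theorem~\ref{thm:description}). The next result needs no assumption on the core.

\begin{theorem}\label{thm:games}
For every linear subspace $L$, the excess polyhedron has polynomial extension complexity for
\begin{itemize}
\item arboricity games,
\item network strength and spanning connectivity games,
\item $b$-matching games on bipartite graphs with $b=1$ for all but $O(\log|P|)$ players.
\end{itemize}
Given a rational basis of $L$, a formulation can be constructed in polynomial time.
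\end{theorem}

Theorem~\ref{thm:matroid} fails for a congruency constraint modulo a prime of size $O(n)$ (Proposition~\ref{prop:congruency}). This is a polyhedral counterpart of the oracle separation between the two types of constraints in \cite{EE}.

For the other two kinds of problems the answer is no, even approximately. A \emph{$\rho$-relaxation} of a family $\mathcal F\subseteq\{0,1\}^E$ is a polyhedron $Q\supseteq\mathcal F$ with
\[
\min_{x\in Q}c^\top x\ \ge\ \frac1\rho\cdot\min_{x\in\mathcal F}c^\top x\qquad\text{for all }c\in\{0,1\}^E\enspace.
\]

\begin{theorem}\label{thm:lower}
There is a constant $C$ such that the following holds for all $\rho\ge1$ and all even $n\ge C\rho^7$.
\begin{itemize}
\item[(a)] Label half of the vertices of $K_n$ with $a=1$ and half with $a=-1$. Every $\rho$-relaxation of the cuts $\delta(S)$ with $a(S)\neq0$ has extension complexity $2^{\Omega(n/\rho^6)}$.
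\item[(b)] There are a bipartite graph on at most $n$ vertices, a set of red edges, and a number $k$ such that every $\rho$-relaxation of the perfect matchings that do not have exactly $k$ red edges has extension complexity $2^{\Omega(n/\rho^7)}$.
\end{itemize}
Both bounds remain true if $Q$ only has to contain the cuts with $a(S)=1$, respectively the perfect matchings with $k+1$ red edges.
\end{theorem}

The condition in (b) becomes a non-zero constraint if red edges get label $1$, the others get label $0$, and $k$ isolated edges with label $-1$ are added. Both problems can be solved in polynomial time \cite{GR,HIMOS}, and both have small $n$-relaxations (Remark~\ref{rem:upper}). The best factor attainable with polynomial size is therefore $n^{\Theta(1)}$. Part (a) also yields convex games for which $K(v)$ has a small formulation and $K(v,L)$ has none (Corollary~\ref{cor:convex}).

\subsection{Related Work}

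The nucleolus of network strength and arboricity games was first computed for non-empty cores \cite{BB,XF}. Under the same assumption, Liu et al.\ \cite{LXCF} give a polynomial-size linear program for matroid packing games. The general algorithm in \cite{EE} uses the work of H\"orsch et al.\ \cite{HIMOS}, who find an optimum non-zero basis within one exchange of an optimum basis. That fact also underlies our upper bounds.

Angulo et al.\ \cite{AADK} study the removal of an explicit list of vertices from a polytope, whereas a subspace may contain exponentially many. Our construction adapts a method of Fiorini, Huynh, and Weltge \cite{FHW}, which goes back to Hrube\v s \cite{Hr}: a polytope is substituted into a Boolean formula. They branch on single coordinates. We branch on the number of chosen elements with a given label, and show that one round then gives the exact convex hull.

The closest lower bounds concern parity. Rothvoss \cite{Ro} proved that the perfect matching polytope of $K_n$ has extension complexity $2^{\Omega(n)}$. The bound survives adding a constant less than $1$ to the odd-cut slacks \cite{BP}, and a recent preprint extends this to semidefinite programs \cite{OAI}. Odd cuts need exponential size as well \cite{WW}. Jia, Svensson, and Yuan \cite{JSY} proved a bound of $2^{\Omega(n)}$ for bipartite perfect matchings with an odd, or an exactly prescribed, number of red edges; see also \cite{NNZ}.

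These proofs use parity inequalities, which are not valid when only one value is forbidden. Theorem~\ref{thm:lower}(b) covers every family between ``exactly $k+1$'' and ``not $k$''. Its case $\rho=1$ thus already includes bounds of $2^{\Omega(n)}$ for exact and for parity-constrained bipartite matchings. Our proof builds on the random blocks of \cite{Ro}, the direct-sum method of \cite{BJKS}, and the use of the Fano plane by G\"o\"os, Jain, and Watson \cite{GJW}. The new ingredient is an integer weighting of a projective plane that takes over the role of parity.

\section{Formulations of Set Functions}

Let $f:2^E\to\R\cup\{\infty\}$ have non-empty domain $\dom f=\{S:f(S)<\infty\}$.

\begin{definition}
A \emph{formulation} of $f$ is a polytope $Q\subseteq\R^E\times\R$ that contains $(S,f(S))$ for all $S\in\dom f$ and satisfies
\[
\min_{(x,t)\in Q}\ t+y^\top x\ =\ \min_{S}\ f(S)+y(S)\qquad\text{for all }y\in\R^E\enspace.
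\]
Its \emph{size} is $\xc(Q)$.
\end{definition}

We use three standard facts.
\begin{itemize}
\item[(F1)] For polytopes $Q_1,Q_2$, both $Q_1\cap Q_2$ and $\mathrm{conv}(Q_1\cup Q_2)$ have extension complexity at most $\xc(Q_1)+\xc(Q_2)+2$ \cite{Ba}.
\item[(F2)] If $f$ has a formulation of size $s$, then the polyhedron of all $(y,\xi)$ with $f(S)+y(S)\ge\xi$ for all $S$ has extension complexity at most $s+1$. This is LP duality \cite{Ma}.
\item[(F3)] Take any points of a polyhedron $Q$ and any inequalities valid for $Q$. The matrix of their slacks has non-negative rank at most $\xc(Q)+1$ \cite{Ya,BFPS}.
\end{itemize}
The \emph{non-negative rank} of a matrix $A$ is the least $\kappa$ such that $A(x,y)=\sum_{s=1}^\kappa f_s(x)g_s(y)$ with all $f_s,g_s\ge0$. The constructions behind (F1) and (F2) take polynomial time.

\section{Matroids and Gross Substitutes}

\subsection{The Polytope of Non-Zero Bases}

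Consider a matroid on $E$ with rank function $r$ and labels $a$ in an abelian group. A basis $B$ is \emph{tight} for a chain $\mathcal C$ of subsets of $E$ if $|B\cap C|=r(C)$ for all $C\in\mathcal C$. We call $\mathcal C$ a \emph{zero chain} if $a(B)=0$ for all its tight bases.

\begin{theorem}\label{thm:description}
The convex hull of the bases with $a(B)\ne0$ consists of the points $x$ of the base polytope with
\begin{equation}\label{eq:chain}
\sum_{C\in\mathcal C}\big(r(C)-x(C)\big)\ \ge\ 1\qquad\text{for all zero chains }\mathcal C\enspace.
\end{equation}
\end{theorem}
\begin{proof}
A non-zero basis is tight for no zero chain, so it satisfies \eqref{eq:chain}. If there is no such basis, then the empty chain makes \eqref{eq:chain} infeasible.

Otherwise, let $x$ be a point of the base polytope that satisfies \eqref{eq:chain}, and let $c\in\R^E$. Let $B^*$ be a cheapest basis, and let a cheapest non-zero basis cost $c(B^*)+\mu$. We must show $c^\top x\ge c(B^*)+\mu$. This is clear for $\mu=0$. So we may assume $a(B^*)=0$ and, after scaling, $\mu=1$.

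For $\theta\in[0,1)$, put $c_\theta(e)=\lfloor c(e)+\theta\rfloor$ and $C_j=\{e:c_\theta(e)\le j\}$. These are sublevel sets of $c$, so $B^*$ is tight for their chain. Hence every point $z$ of the base polytope satisfies
\begin{equation}\label{eq:levels}
c_\theta^\top z-c_\theta(B^*)\ =\ \sum_{j\in\Z}\big(r(C_j)-z(C_j)\big)\ \ge\ 0\enspace.
\end{equation}

We show that the $C_j$ form a zero chain. Let $B$ be tight, so that $c_\theta(B)=c_\theta(B^*)$. By Brualdi's theorem (see \cite{Sch}), there is a bijection $\pi:B^*\setminus B\to B\setminus B^*$ such that every $B^*-e+\pi(e)$ is a basis. The numbers $c_\theta(\pi(e))-c_\theta(e)$ are non-negative and have sum $0$, so they vanish. Thus $B^*-e+\pi(e)$ costs less than $c(B^*)+1$, which forces $a(\pi(e))=a(e)$. It follows that $a(B)=0$.

Now \eqref{eq:chain} and \eqref{eq:levels} give $c_\theta^\top x\ge c_\theta(B^*)+1$. Integrating over $\theta$ finishes the proof, since $\int_0^1c_\theta\,d\theta=c$.
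\qed
\end{proof}

\subsection{Small Extended Formulations}

Call the vectors $\pm\chi_e$ and $\chi_e-\chi_{e'}$ with $e\neq e'$ \emph{elementary}.

\begin{definition}
A function $f$ has the \emph{exchange property} if for all distinct $X,Y\in\dom f$ there is an elementary $d$ such that $X+d$ is a set between $X\cap Y$ and $X\cup Y$, and
\[
f(X+d)+f(Y-d)\ \le\ f(X)+f(Y)\enspace.
\]
\end{definition}

Every $M^\natural$-convex function has this property \cite{Mu}. Examples are the negative of a gross substitutes valuation, and the $\{0,\infty\}$-indicator of the bases, independent sets, or spanning sets of a matroid. Adding a linear function preserves the property. By induction on $|X\triangle Y|$, any $X,Y\in\dom f$ admit elementary vectors $d_1,\dots,d_h$ with
\begin{equation}\label{eq:decomp}
Y-X=\sum_j d_j\qquad\text{and}\qquad f(Y)-f(X)\ \ge\ \sum_j\big(f(X+d_j)-f(X)\big)\enspace.
\end{equation}

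\begin{lemma}\label{lem:formula}
Let $f$ have the exchange property and a formulation $Q$ of size $s$. Let $\varphi$ be a formula built with $\wedge$ and $\vee$ from $\lambda$ leaves of the form $|S\cap E_i|\ge j$ or $|S\cap E_i|\le j$, where $E_i\subseteq E$ and $j\in\Z$. Assume that some set in $\dom f$ satisfies $\varphi$, and that
\begin{itemize}
\item[$(*)$] if $d$ is elementary and $S,S+d\in\dom f$ both violate $\varphi$, then $d(E_i)=0$ for all~$i$.
\end{itemize}
Then the restriction of $f$ to the sets satisfying $\varphi$ has a formulation $\varphi(Q)\subseteq Q$ of size $O(\lambda(s+1))$.
\end{lemma}
\begin{proof}
Replace each leaf by the part of $Q$ with $x(E_i)\ge j$ or $x(E_i)\le j$, respectively. As in \cite{FHW}, replace $\wedge$ by intersection and $\vee$ by the convex hull of the union. The resulting polytope $\varphi(Q)\subseteq Q$ contains $(S,f(S))$ whenever $S\in\dom f$ satisfies $\varphi$. Its size is bounded by (F1).

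Fix $y$, and let $X$ minimize $g(S)=f(S)+y(S)$. Let $g(X)+\mu$ be the minimum over the sets that satisfy $\varphi$. We must show that $\varphi(Q)$ satisfies
\begin{equation}\label{eq:goal}
t+y^\top x\ \ge\ g(X)+\mu\enspace.
\end{equation}
If $X$ satisfies $\varphi$, then $\mu=0$ and we are done. So assume that it does not.

Apply \eqref{eq:decomp} to $g$, $X$, and any $Y\in\dom f$. Every term $g(X+d_j)-g(X)$ is non-negative. If $d_j(E_i)\ne0$, then $|d_j(E_i)|=1$, and the term is at least $\mu$ by $(*)$. Therefore
\[
g(Y)-g(X)\ \ge\ \mu\cdot\big|\,|Y\cap E_i|-|X\cap E_i|\,\big|\enspace.
\]
As $Q$ is a formulation, it satisfies both linear inequalities
\[
t+y^\top x-g(X)\ \ge\ \pm\mu\cdot\big(x(E_i)-|X\cap E_i|\big)\enspace.
\]
So \eqref{eq:goal} holds on the polytope of every leaf that is false at $X$. A false conjunction has a false part, and a false disjunction has only false parts. By induction, \eqref{eq:goal} holds for every subformula that is false at $X$, including $\varphi$.
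\qed
\end{proof}

\begin{theorem}\label{thm:exchange}
Let $f$ be a function on $n$ elements with the exchange property and a formulation $Q$ of size $s$. Let $L$ be an affine subspace with $\dom f\not\subseteq L$. Then the restriction of $f$ to the sets outside $L$ has a formulation $Q'\subseteq Q$ of size $n^{O(1)}(s+1)$.
\end{theorem}
\begin{proof}
We may assume that $L$ contains $0/1$ points and is their affine hull. By Cramer's rule, it is then defined by at most $n$ integer equations with $n^{O(1)}$ bits. Multiply them by the powers of a large enough integer and add them up. This gives $a\in\Z^E$ and $\beta\in\Z$ with $n^{O(1)}$ bits such that $S\in L$ if and only if $a(S)=\beta$.

For each label $\ell\ne0$, let $E_\ell=\{e:a_e=\ell\}$. For $1\le j\le|E_\ell|$, let $u_{\ell,j}\in\{0,1\}$ indicate whether $|S\cap E_\ell|\ge j$. Then $a(S)=\sum_{\ell,j}\ell\,u_{\ell,j}$. With carry-save addition, a Boolean circuit of fan-in two and depth $O(\log n)$ compares this sum with $\beta$ (see \cite{We}). Unfold the circuit and move all negations to the inputs. This gives a formula for $a(S)\ne\beta$ with $n^{O(1)}$ leaves of the required form.

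An elementary $d$ with $a(d)=0$ either adds or removes an element of label $0$, or swaps two elements of equal label. So $(*)$ holds, and Lemma~\ref{lem:formula} applies.
\qed
\end{proof}

Theorem~\ref{thm:matroid} is the case of indicator functions, with $Q$ placed in the hyperplane $t=0$. If $L$ and a linear system for $Q$ are given by rational data, we can start from any integer equations for $L$, and the construction takes polynomial time.

\subsection{Application to Games}

\begin{proof}[of Theorem~\ref{thm:games}]
We write $-v$, or the cost function $c$, as the minimum of polynomially many functions with the exchange property and small formulations. Theorem~\ref{thm:exchange} and (F2) apply to each of them, with $-y$ in place of $y$ for a cost game. The excess polyhedron is the intersection of the results. Functions whose domain lies in $L$ are skipped.

The forest polytope $F$ and the spanning tree polytope $T$ of a graph have explicit polynomial-size formulations \cite{Ma}. The convex hulls in (a) and (b) follow from the matroid union theorem \cite{Sch}.
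\begin{itemize}
\item[(a)] Arboricity games:\\
The players are edges, and $c(S)$ is the least number of forests covering $S$. For $0\le k\le|E|$, let $f_k(S)=k$ if $k$ forests suffice, and $f_k(S)=\infty$ otherwise. The domain consists of the independent sets of a matroid, with convex hull $kF\cap[0,1]^E$.
\item[(b)] Network strength games:\\
Here $v(S)$ is the largest number of disjoint spanning trees in $S$. Let $f_k(S)=-k$ if there are at least $k$, and $f_k(S)=\infty$ otherwise. A non-empty domain consists of the spanning sets of a matroid, with convex hull $(kT+\R^E_{\ge0})\cap[0,1]^E$. Spanning connectivity games use only $k\in\{0,1\}$.
\item[(c)] Bipartite $b$-matching games:\\
Let $U$ and $W$ be the two sides. Here $v(S)$ is the maximum weight of a $b$-matching inside the vertex set $S$. We take one function for each way of fixing the players with $b\ne1$ inside or outside $S$.

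Direct the edges from $U$ to $W$, with unit capacities and negated weights. Add a node $o$ without a conservation constraint, and zero-cost arcs from $U$ to $o$ and from $o$ to $W$. Let each $u\in S\cap U$ supply $b(u)$ units and each $w\in S\cap W$ demand $b(w)$ units. Then $-v(S)$ is the minimum cost of a flow. Letting the unit supplies and demands vary in $[0,1]$ gives an integral flow polytope, hence a small formulation.

Now use $S\triangle W$ as the argument of the function. This turns $L$ into an affine subspace. The difference of optimum integral flows for two arguments $X\ne Y$ decomposes conformally into paths and cycles. Moving one path from the second flow to the first gives flows for $X+d$ and $Y-d$, with $d$ elementary and the same total cost. This is the exchange property.
\qed
\end{itemize}
\end{proof}

\subsection{Congruency Constraints}

K\"onemann and Toth \cite{KT} avoid a subspace by prescribing residues modulo small primes. Theorem~\ref{thm:matroid} cannot be obtained by formulating each residue class separately. As in the oracle bound of \cite{DKS}, the obstacle is a paving matroid.

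\begin{proposition}\label{prop:congruency}
For infinitely many $n$, there are a matroid on $n$ elements, a prime $p\le2n$, labels $a$, and a residue $k$ such that the base polytope has extension complexity $n^{O(1)}$, while the convex hull of the bases with $a(B)\equiv k\pmod p$ has extension complexity $2^{\Omega(\sqrt n)}$.
\end{proposition}
\begin{proof}
Let $h$ be even, $m=\binom h2$, $n=4m$, and $E=\{0,\dots,n-1\}$. Put $a(e)=e$ and choose a prime $p\in[n,2n]$. Number the edges of $K_h$ from $0$ to $m-1$. Encode an edge set by taking $\{4i,4i+3\}$ if it contains edge $i$, and $\{4i+1,4i+2\}$ otherwise. All encodings have $2m$ elements and the same label sum $k$.

Delete from the $2m$-subsets of $E$ those with $a(S)\equiv k$ that do not encode a perfect matching. A swap changes the residue, so no two deleted sets differ by a swap. The remaining sets are therefore the bases of a sparse paving matroid.

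Being deleted is expressed by a polynomial-size formula, as the congruence is a disjunction of $O(n)$ equations. Apply Lemma~\ref{lem:formula} to the uniform matroid, with singletons as the sets $E_i$. Condition $(*)$ is vacuous, so the base polytope has a small formulation. The bases with residue $k$ span a copy of the perfect matching polytope of $K_h$, which needs size $2^{\Omega(h)}$ \cite{Ro}.
\qed
\end{proof}

\section{Cuts and Bipartite Matchings}

We prove both parts of Theorem~\ref{thm:lower} by one argument. Throughout, $\eps\in(0,1]$, and $q$ is the power of two with $8/\eps\le q<16/\eps$.

\subsection{Reduction to Non-Negative Rank}

A \emph{signed set of order $n$} is a disjoint union $V=V^+\cup V^-$ with $|V^+|=|V^-|=n$. On every signed set we define \emph{rows} $x$ and \emph{columns} $y$, in two ways. Each pair $(x,y)$ has a number $N(x,y)$ of violations and a \emph{charge}.
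\begin{itemize}
\item[(a)] Cut model:\\
Let $a=\pm1$ on $V^\pm$. A row is a set $x\subseteq V$. A column is an edge set $y$ such that every connected component of $(V,y)$ has label sum $0$. We put $N(x,y)=|y\cap\delta(x)|$. The charge is $a(x)$.
\item[(b)] Matching model:\\
A row is a vector $x\in\Z^V$ with $x(V^+)=x(V^-)$. A column is a perfect matching between $V^+$ and $V^-$ whose edges carry labels from $\{1-q,0,1\}$. We let $N(x,y)$ count its edges $uw$, $u\in V^+$, whose label differs from $x(u)-x(w)$. The charge is the sum of the labels.
\end{itemize}

Both models are invariant under sign-preserving bijections. Pairs on disjoint signed sets can be combined, and then $N$ and the charge add up. A pair with $N=0$ is called \emph{silent}. It has charge $0$.

The charge depends only on the row or only on the column. Thus the pairs of charge $1$ on a signed set of order $n$ index a non-negative matrix
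\[
A_n(x,y)\ =\ N(x,y)-\eps\enspace.
\]
Every signed set carries a silent pair, so $A_{n'}$ is a submatrix of $A_n$ for $n'\le n$.

\begin{proposition}\label{prop:rank}
In both models, $A_n$ has non-negative rank $2^{\Omega(\eps^6n)}$ for $n\ge2q^2$.
\end{proposition}

We first derive the consequences.

\begin{proof}[of Theorem~\ref{thm:lower}]
Let $\eps=1/\rho$, and let $Q$ be the relaxation.
\begin{itemize}
\item[(a)] A column $y$ of the cut model meets every non-zero cut. So the inequality $z(y)\ge\eps$ holds for all $z\in Q$. The slacks of these inequalities at the cuts with $a(S)=1$ form $A_{n/2}$. Apply (F3) and Proposition~\ref{prop:rank}.
\item[(b)] Take a signed set of order $n'=\lfloor n/(6q+2)\rfloor$. For each $u\in V^+$ and each label $\ell\in\{1-q,0,1\}$, attach to $u$ a new path with $2q$ edges. Join its far end $u_\ell$ to all of $V^-$. Counting from $u$, color $\ell+q-1$ of its $q$ odd-numbered edges red. The graph is bipartite and has at most $n$ vertices. Let $k=(q-1)n'$.

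At each $u$, a perfect matching uses the odd-numbered edges of exactly one path, and matches the end of that path to $V^-$. On the other two paths it uses the even-numbered edges. So perfect matchings correspond to columns, and the number of red edges is $k$ plus the charge.

For a row $x$, let the edge $u_\ell w$ cost $1$ if $\ell\ne x(u)-x(w)$, and let all other edges cost $0$. The matching of a column $y$ then costs $N(x,y)$. This is at least $1$ unless it has $k$ red edges, so every point of $Q$ costs at least $\eps$. The slacks at the matchings with $k+1$ red edges form $A_{n'}$. Apply (F3) and Proposition~\ref{prop:rank}, with $n'=\Omega(n/\rho)$.
\qed
\end{itemize}
\end{proof}

\begin{remark}\label{rem:upper}
Both problems have polynomial-size $n$-relaxations. For cuts, take all $z$ with $z_{uw}\ge|x_u-x_w|$ for some $x\in[0,1]^V$ with $a^\top x\ge1$. A random level set $S$ of $x$ has expected cost at most $c^\top z$, and $a(S)>0$ with probability at least $1/n$. For matchings, intersect the perfect matching polytope with ``at least $k+1$ red edges'' and with ``at most $k-1$ red edges'', and take the convex hull of the two parts. A point of either part is the mean of a random perfect matching that is feasible with probability at least $1/n$.
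\end{remark}

\begin{corollary}\label{cor:convex}
There are arbitrarily large monotone convex games $(P,v)$ and hyperplanes $L$ with $\xc(K(v))=O(|P|)$ and $\xc(K(v,L))=2^{\Omega(\sqrt{|P|})}$.
\end{corollary}
\begin{proof}
The players are the vertices and edges of the labeled $K_n$. Let $v(S)$ count the edges $e=uw$ with $\{e,u,w\}\subseteq S$. This function is monotone and supermodular. The system $x\in[0,1]^P$, $0\le z_e\le x_e,x_u,x_w$ is totally unimodular. With $t=-\sum_ez_e$ it is a formulation of $-v$, so (F2) bounds $\xc(K(v))$.

Give the edges label $0$ and let $L=a^\perp$. For a column $F$ of the cut model, allocate $\deg_F(u)/2$ to each vertex $u$, $0$ to each edge of $F$, and $1$ to every other edge. A coalition with vertex set $U$ has excess at least $|F\cap\delta(U)|/2$, with equality if its edges are those induced by $U$. Hence this allocation, together with $\xi=1/2$, lies in $K(v,L)$. The slacks include $\frac12A_{n/2}$ for $\eps=1$, and (F3) applies.
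\qed
\end{proof}

\subsection{A Weighted Projective Plane}

Let $I$ be the set of $q^2+q+1$ points of a projective plane of order $q$. Choose a line at infinity, and let $\cH$ consist of the other $q^2+q$ lines. Put $r(p)=1$ on the $q^2$ affine points and $r(p)=1-q$ on the $q+1$ points at infinity. Then
\[
r(I)=1\qquad\text{and}\qquad r(H)=1\quad\text{for all }H\in\cH\enspace.
\]

For each $p\in I$ we now define a signed set $V_p$, and on it a pair with one violation and charge $r(p)$. Up to isomorphism, these depend only on $r(p)$. Write $V_J=\bigcup_{p\in J}V_p$, a disjoint union, and let $(x^*,y^*)$ be the combined pair on $V_I$. For each sequence $J=(p_1,\dots,p_h)$ of distinct points with $r(J)=0$, we also define a row $x_J$ and a column $y_J$ on $V_J$. Either of them removes all violations on $V_J$. Let $r_i=r(p_1)+\dots+r(p_i)$, so that $r_0=r_h=0$.

\begin{itemize}
\item[(a)] Cut model:\\
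The set $V_p$ has order $|r(p)|$. On it, $x^*$ is $V_p^+$ if $r(p)>0$ and $V_p^-$ otherwise, and $y^*$ is a path that visits all of $V_p^+$ and then all of $V_p^-$.

Let $x_J=\emptyset$. The column $y_J$ consists of a path through $V_J\setminus x^*$, and a path through the sets $x^*\cap V_{p_1},\dots,x^*\cap V_{p_h}$ in this order. From the second path we delete the edge between the $i$-th set and the next whenever $r_i=0$.
\item[(b)] Matching model:\\
The set $V_p=\{u_p,w_p\}$ has order $1$. On it, $x^*=0$, and $y^*$ is the edge $u_pw_p$ with label $r(p)$.

Let $x_J(u_{p_i})=r_i$ and $x_J(w_{p_i})=r_{i-1}$. The column $y_J$ consists of the edges $u_{p_i}w_{p_{i+1}}$, with indices modulo $h$, all with label $0$.
\end{itemize}

In both models, $V_I$ has order at most $2q^2$, and the three pairs $(x_J,y^*)$, $(x^*,y_J)$, and $(x_J,y_J)$ are silent on $V_J$. If $J$ is an ordering of $I\setminus H$ with $H\in\cH$, we extend $x_J$ and $y_J$ by $x^*$ and $y^*$ on $V_H$. The results are called $x^J$ and $y^J$.

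\begin{lemma}\label{lem:plane}
For every $(H,H')\in\cH^2$ one can choose orderings $J$ of $I\setminus H$ and $J'$ of $I\setminus H'$ such that the average of $N(x^J,y^{J'})$ over $\cH^2$ is at most $1+2/q$.
\end{lemma}
\begin{proof}
Fix an order of $R=I\setminus(H\cup H')$. Let $J$ be $R$ followed by $H'\setminus H$, and let $J'$ be $R$ followed by $H\setminus H'$.

On $V_{H'}$, the column $y^{J'}$ equals $y^*$. It has one violation for each point of $H\cap H'$ and none for the points of $H'\setminus H$. Among its remaining edges, only the one that leaves the last point of $R$ can be violated. In both models, there is such a violation exactly if $r(R)\ne0$.

We have $r(R)=r(H\cap H')-1$. Fix $H$. Then $N(x^J,y^{J'})$ equals $q+1$ for $H'=H$, equals $2$ for the $q-1$ other lines that meet $H$ at infinity, and equals $1$ for the remaining $q^2$ lines. The average is $(q^2+3q-1)/(q^2+q)\le1+2/q$.
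\qed
\end{proof}

\subsection{Proof of the Rank Bound}

Let $\kappa$ be the non-negative rank of $A_n$, and let $m=\lfloor n/(2q^2)\rfloor\ge1$. A \emph{wedge} consists of a line $H\in\cH$ and two pairs $\tau^+,\tau^-$ on $V_I$ such that
\begin{itemize}
\item each pair combines $(x^*,y^*)$ on $V_H$ with a silent pair on $V_{I\setminus H}$, and
\item the two pairs have the same row or the same column.
\end{itemize}
If $\kappa$ is small, then some factorization hardly distinguishes $\tau^+$ from $\tau^-$.

\begin{lemma}\label{lem:smooth}
Let $\cT$ be a finite non-empty list of wedges. There is a non-negative factorization $N(x,y)-\eps=\sum_{s=1}^\kappa F_s(x)G_s(y)$ on the pairs of charge $1$ on $V_I$ such that the vectors $W(x,y)=(F_s(x)G_s(y))_s$ satisfy
\[
\frac1{|\cT|}\sum_{\tau\in\cT}\big\|W(\tau^+)-W(\tau^-)\big\|_1\ \le\ \eta\ :=\ 2(q+1)\sqrt{\frac{2\ln\kappa}{m}}\enspace.
\]
\end{lemma}
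\begin{proof}
Fix $H_0\in\cH$. Let $B_1=V_{I\setminus H_0}$, add disjoint copies $B_2,\dots,B_m$ of this block, and put $V=V_{H_0}\cup B_1\cup\dots\cup B_m$. The order of $V$ is at most $n$, so $N-\eps$ has a non-negative factorization $\sum_{s=1}^\kappa f_sg_s$ on $V$.

For each $H\in\cH$, fix a sign-preserving permutation $\pi_H$ of $V_I$ that carries $(x^*,y^*)$ on $V_H$ to $(x^*,y^*)$ on $V_{H_0}$. Extend it to $V$ by the identity. It moves the two silent pairs of a wedge with line $H$ to $B_1$. From there they can be copied to any block.

Choose, independently and uniformly, a sign-preserving permutation $\sigma$ of $V$, wedges $\tau_1,\dots,\tau_m\in\cT$, and signs $\zeta\in\{\pm1\}^m$. Let $(x_l,y_l)$ be the copy on $B_l$ of the silent part of $\tau_l^{\zeta_l}$. For rows $x$ and columns $y$ on $V_I$, define
\[
F_s(x)=\Ex_\zeta\, f_s\big(\sigma(x,x_2,\dots,x_m)\big)\ ,\qquad
G_s(y)=\Ex_\zeta\, g_s\big(\sigma(y,y_2,\dots,y_m)\big)\enspace.
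\]
Each sign affects only a row or only a column. So, given the wedges, $(x_2,\dots,x_m)$ and $(y_2,\dots,y_m)$ are independent, and $F_sG_s$ is the expectation of $f_sg_s$. The added pairs are silent. Hence $\sum_sF_sG_s=N-\eps$ for every choice of $\sigma,\tau_2,\dots,\tau_m$. It remains to show $\Ex\|W(\tau_1^+)-W(\tau_1^-)\|_1\le\eta$.

Combine $(x^*,y^*)$ on $V_{H_0}$ with $(x_1,y_1),\dots,(x_m,y_m)$ and apply $\sigma$. Let $w_s(\zeta)$ be the value of $f_sg_s$ at this pair, so that $\sum_sw_s(\zeta)=q+1-\eps$. Put
\[
D_l\ =\ \sum_s\big|\Ex_\zeta\,\zeta_l\,w_s(\zeta)\big|\enspace.
\]
Replacing $\sigma$ by $\sigma\pi_H$, where $H$ is the line of $\tau_1$, does not change the joint distribution. The expectation we want is therefore $2\,\Ex D_1$. Permuting the blocks shows in the same way that $\Ex D_1=\dots=\Ex D_m$.

Now fix $\sigma$ and the wedges. Let $z_s\in\{\pm1\}^m$ list the signs of the numbers $\Ex_\zeta\,\zeta_lw_s(\zeta)$. Then
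\[
\sum_lD_l\ =\ \Ex_\zeta\sum_sw_s(\zeta)\,z_s^\top\zeta\ \le\ (q+1)\,\Ex_\zeta\max_sz_s^\top\zeta\ \le\ (q+1)\sqrt{2m\ln\kappa}\enspace.
\]
The last step is the standard bound for the maximum of $\kappa$ sums of $m$ random signs. Taking expectations and multiplying by $2/m$ finishes the proof.
\qed
\end{proof}

It remains to count. The pair $(x^*,y^*)$ has total weight about $q^2$. Each line claims about $q$ of this weight, and two lines share only about $1-\eps$ on average. This will contradict the Cauchy--Schwarz inequality unless $\eta$ is large.

\begin{proof}[of Proposition~\ref{prop:rank}]
For a factorization as in Lemma~\ref{lem:smooth}, write
\[
w=W(x^*,y^*),\quad\alpha_J=W(x^J,y^*),\quad\beta_J=W(x^*,y^J),\quad\gamma_J=W(x^J,y^J)\enspace.
\]
Fix a reference ordering $J_H$ of $I\setminus H$ for each $H\in\cH$. For $(H,H')\in\cH^2$, with $J,J'$ from Lemma~\ref{lem:plane}, each of the differences
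\begin{gather*}
\alpha_{J_H}-\gamma_{J_H}\ ,\qquad\beta_{J_H}-\gamma_{J_H}\ ,\\
\alpha_{J_H}-\alpha_J\ ,\qquad\alpha_{J_{H'}}-\alpha_{J'}\ ,\qquad\alpha_{J'}-\gamma_{J'}\ ,\qquad\beta_{J'}-\gamma_{J'}
\end{gather*}
belongs to a wedge. Apply Lemma~\ref{lem:smooth} to the list of these $6|\cH|^2$ wedges. Let $e(H,H')$ be the sum of the $\ell_1$-norms of the six differences. Its average is at most $6\eta$.

Let $\mu_H=\min\{w,\alpha_{J_H}\}$. Here and below, operations on vectors are coordinatewise, with $0/0=0$.

\begin{claim}
For all $(H,H')\in\cH^2$,
\begin{align}
\|\mu_H\|_1\ &\ge\ q+1-\eps-e(H,H')\enspace,\label{eq:first}\\
\|\mu_H\mu_{H'}/w\|_1\ &\le\ N(x^J,y^{J'})-\eps+e(H,H')\enspace.\label{eq:second}
\end{align}
\end{claim}
\textit{Proof of Claim.}
Fix a coordinate $s$. Let $F,F',G,G'$ be the values of $F_s$ and $G_s$ at $x^*,x^{J_H},y^*,y^{J_H}$. In this coordinate, $\alpha_{J_H}-\mu_H$ is $0$ if $F'\le F$. Otherwise it is
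\[
(F'-F)\,G\ \le\ (F'-F)\,G'+F'\,|G-G'|\ =\ |\beta_{J_H}-\gamma_{J_H}|_s+|\alpha_{J_H}-\gamma_{J_H}|_s\enspace.
\]
Summing over $s$ gives \eqref{eq:first}, since $\|\alpha_{J_H}\|_1=q+1-\eps$.

For $w_s>0$, consider the function $(u,u')\mapsto\min\{w_s,u\}\min\{w_s,u'\}/w_s$ on $\R^2_{\ge0}$. It is $1$-Lipschitz in each argument and at most $uu'/w_s$. Hence
\[
\frac{\mu_H\mu_{H'}}w\ \le\ \frac{\alpha_J\beta_{J'}}w+|\alpha_{J_H}-\alpha_J|+|\alpha_{J_{H'}}-\beta_{J'}|\enspace.
\]
Where $w_s>0$, the first term equals $F_s(x^J)G_s(y^{J'})$. The other two terms are bounded by the last four of the six differences. Summing over $s$ gives \eqref{eq:second}.
\hfill$\diamondsuit$

\medskip
Suppose that $6\eta\le\eps/2$, and let $\mu$ be the average of the vectors $\mu_H$. Average the claim over $\cH^2$. With Lemma~\ref{lem:plane} and $8/q\le\eps\le1$, this gives
\[
\|\mu\|_1\ \ge\ q-\frac12\qquad\text{and}\qquad\|\mu^2/w\|_1\ \le\ 1+\frac2q-\frac\eps2\ \le\ 1-\frac2q\enspace.
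\]
Moreover, $\|w\|_1=q^2+q+1-\eps$. By the Cauchy--Schwarz inequality,
\[
q^2-q\ <\ \|\mu\|_1^2\ \le\ \|w\|_1\cdot\|\mu^2/w\|_1\ \le\ (q^2+q+1)\Big(1-\frac2q\Big)\ <\ q^2-q\enspace,
\]
a contradiction. Therefore $\eta>\eps/12$, that is,
\[
\ln\kappa\ >\ \frac{m\,\eps^2}{1152\,(q+1)^2}\enspace.
\]
Since $m\ge n/(4q^2)$ and $q<16/\eps$, the right-hand side is $\Omega(\eps^6n)$.
\qed
\end{proof}

\section{Conclusion}

Non-zero problems on matroids, cuts, and bipartite matchings can all be solved in polynomial time, but linear programming separates them. On matroids the constraint costs a polynomial factor. On cuts and bipartite matchings it rules out even polynomial-size relaxations with factor $n^{1/8}$. We have not determined the best exponent of the approximation factor. It lies between $1/6$ and $1$ for cuts, and between $1/7$ and $1$ for matchings.

Two limitations matter for nucleolus computation. First, the polynomial in Theorem~\ref{thm:games} comes from formulas for iterated addition and has large degree, so we claim no gain in running time. Second, Corollary~\ref{cor:convex} concerns all of $K(v,L)$. A round of the MPS scheme only uses a slice on which $y(S)$ is fixed for $S\in L$, and the corollary does not exclude small formulations of such slices.

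\begin{thebibliography}{99}
\bibitem{AADK} G. Angulo, S. Ahmed, S. S. Dey, V. Kaibel: Forbidden vertices. Math. Oper. Res. 40 (2015)
\bibitem{BB} M. Ba\"iou, F. Barahona: Network strength games: the core and the nucleolus. Math. Program. 180 (2020)
\bibitem{Ba} E. Balas: Disjunctive programming: properties of the convex hull of feasible points. Discrete Appl. Math. 89 (1998)
\bibitem{BJKS} Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar: An information statistics approach to data stream and communication complexity. J. Comput. Syst. Sci. 68 (2004)
\bibitem{BFPS} G. Braun, S. Fiorini, S. Pokutta, D. Steurer: Approximation limits of linear programs (beyond hierarchies). Math. Oper. Res. 40 (2015)
\bibitem{BP} G. Braun, S. Pokutta: The matching polytope does not admit fully-polynomial size relaxation schemes. SODA (2015)
\bibitem{DKS} I. Doron-Arad, A. Kulik, H. Shachnai: Lower bounds for matroid optimization problems with a linear constraint. ICALP (2024)
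\bibitem{EE} D. Ebert, A. Ellerbrock: Nucleolus computation by non-zero-constrained optimization. arXiv preprint (May 2026)
\bibitem{FHW} S. Fiorini, T. Huynh, S. Weltge: Strengthening convex relaxations of 0/1-sets using Boolean formulas. Math. Program. 190 (2021)
\bibitem{GR} M. X. Goemans, V. S. Ramakrishnan: Minimizing submodular functions over families of sets. Combinatorica 15 (1995)
\bibitem{GJW} M. G\"o\"os, R. Jain, T. Watson: Extension complexity of independent set polytopes. SIAM J. Comput. 47 (2018)
\bibitem{HIMOS} F. H\"orsch, A. Imolay, R. Mizutani, T. Oki, T. Schwarcz: Problems on group-labeled matroid bases. ICALP (2024), arXiv:2402.16259
\bibitem{Hr} P. Hrube\v s: On the nonnegative rank of distance matrices. Inf. Process. Lett. 112 (2012)
\bibitem{JSY} X. Jia, O. Svensson, W. Yuan: The exact bipartite matching polytope has exponential extension complexity. SODA (2023), arXiv:2211.09106
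\bibitem{KT} J. K\"onemann, J. Toth: A general framework for computing the nucleolus via dynamic programming. SAGT (2020)
\bibitem{LXCF} P. Liu, H. Xiao, X. Chen, Q. Fang: Matroid packing games: the core and the nucleolus. arXiv:2609.37278 (2026)
\bibitem{Ma} R. K. Martin: Using separation algorithms to generate mixed integer model reformulations. Oper. Res. Lett. 10 (1991)
\bibitem{MPS} M. Maschler, B. Peleg, L. S. Shapley: Geometric properties of the kernel, nucleolus, and related solution concepts. Math. Oper. Res. 4 (1979)
\bibitem{Mu} K. Murota: Discrete Convex Analysis. SIAM (2003)
\bibitem{NNZ} M. N\"agele, C. N\"obel, R. Zenklusen: On the complexity of the odd-red bipartite perfect matching polytope. arXiv:2603.18232 (2026)
\bibitem{OAI} OpenAI: Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math (2026)
\bibitem{Ro} T. Rothvoss: The matching polytope has exponential extension complexity. J. ACM 64 (2017)
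\bibitem{Sch} A. Schrijver: Combinatorial Optimization: Polyhedra and Efficiency. Springer (2003)
\bibitem{WW} M. Walter, S. Weltge: Extended formulations for radial cones. Oper. Res. Lett. 47 (2019)
\bibitem{We} I. Wegener: The Complexity of Boolean Functions. Wiley-Teubner (1987)
\bibitem{XF} H. Xiao, Q. Fang: Arboricity games: the core and the nucleolus. Math. Program. 198 (2023)
\bibitem{Ya} M. Yannakakis: Expressing combinatorial optimization problems by linear programs. J. Comput. Syst. Sci. 43 (1991)
\end{thebibliography}
\end{document}
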